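# Query complexity of planning with linear state value functions

Claude

*Autonomous unpublished manuscript*

## Abstract

If the optimal state value function of an MDP is linear in $d$ known features and the number $A$ of controls is fixed, near-optimal planning takes polynomially many simulator queries. It has been open whether the degree of the polynomial must grow with $A$. We show that it must, and determine it to within one. For fixed accuracy and polylogarithmic horizon and parameter norm, the query complexity lies between $d^{A-o(1)}$ and $d^{A+1+o(1)}$. Polynomial planning is therefore possible exactly when $A$ is bounded. The hard instances come from Todorov's conversion of a stochastic policy into a deterministic policy over its sufficient statistics, applied to a binomial policy on three controls. The same bounds hold for stochastic policies, with $A$ replaced by the number of values of the statistic.

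## 1 Introduction

A basic question about function approximation is whether features that represent the optimal state value function are enough for efficient planning. TensorPlan [2] shows that they are when the number $A$ of controls is fixed, at a query cost whose exponent is proportional to $A$. Weisz, Szepesvári and György [3] proved an exponential lower bound when $A$ is polynomial in the dimension $d$ and horizon $H$, and asked what happens in between. Their construction gives $2^{\Omega(A)}$, which still permits a planner with cost $2^{O(A)}\,\mathrm{poly}(d,H)$. Here we rule out every bound of the form $f(A)\,\mathrm{poly}(d,H)$. Our starting point is the observation of Todorov [1] that the sufficient statistics of a stochastic policy can serve as the controls of a new MDP, with the same state values but different state-control values. We use it to create many controls out of three while keeping the state values in a small linear space. This gives a lower bound of nearly $d^A$. We then give a planner whose dependence on $d$ is nearly $d^{A+1}$.

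## 2 Background: Planning with linear state values

Consider an MDP whose finitely many states $x$ are arranged in $H$ stages, followed by a terminal state. There are $A$ controls $u$, transitions $x'\sim p(\cdot|x,u)$, and random rewards in $[0,1]$ with mean $r(x,u)$. The expected total reward of a policy $\pi$ from state $x$ is $v^\pi(x)$. The optimal value function vanishes at the terminal state and is the unique solution of

$$v^*(x)=\max_u Q^*(x,u),\qquad Q^*(x,u)=r(x,u)+\mathbb E_{x'\sim p(\cdot|x,u)}[v^*(x')].\tag{1}$$

Each state has a feature vector $\phi(x)\in\mathbb R^d$ with $\|\phi(x)\|_2\le1$, and $\phi=0$ at the terminal state. We call a policy *linear* if $v^\pi(x)=\phi(x)^T\theta$ at all states, for some $\theta$ with $\|\theta\|_2\le B$.

A planner controls one episode from a given state $x_1$. Before each move it may query a simulator at pairs $(x,u)$. Each query returns a sampled reward, a next state and its features. With *local access* only states already encountered can be queried. With *global access* all states can be queried and all features are known. Our lower bound allows global access and our upper bound needs only local access.

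The cost of a planner is its expected number of queries in the episode. Let $\mathcal C(A,d,H,B,\delta)$ be the least worst-case cost of a planner that obtains expected return at least $v^*(x_1)-\delta$ whenever the optimal policy is linear. In [3] queries are counted per move, which reduces our lower bound by at most a factor $H$.

The existing results are as follows. TensorPlan [2] competes with every linear deterministic policy, and gives

$$\mathcal C\le \mathrm{poly}\big((dH/\delta)^A,\,B\big).\tag{2}$$

For suitable constants $\delta$ and $B$, it is shown in [3] that

$$\mathcal C\ge 2^{\Omega(\min(d^{1/4},H^{1/2}))}\quad\text{when } A\ge\min(d^{1/4},H^{1/2}).\tag{3}$$

Applying (3) with smaller $d$ and $H$ gives $2^{\Omega(A)}$ for fewer controls. This is constant for fixed $A$, and only polynomial for $A=O(\log d)$.

### 2.1 Background notes

We use the following finite-horizon form of Theorem 1 in [1]. Take an MDP, called (S), and a family $\tilde\pi(u|\eta)$ of distributions over its controls. Define an MDP (D) with the same states, with control $\eta$, and with

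$$r_D(x,\eta)=\mathbb E_{u\sim\tilde\pi(\cdot|\eta)}[r_S(x,u)],\qquad p_D(x'|x,\eta)=\mathbb E_{u\sim\tilde\pi(\cdot|\eta)}[p_S(x'|x,u)].\tag{4}$$

For every map $\mu$, the stochastic policy $\tilde\pi(\cdot|\mu(x))$ in (S) and the deterministic policy $\mu$ in (D) have the same state value function, because their Bellman equations coincide.

Linearity of a policy is thus preserved by the conversion. The number of controls is not: in (D) it is the number of values of $\eta$, however few controls (S) has.

## 3 Lower bound in a family of MDPs with binomial policies

We hide a binary word and ask the agent to guess it. The value of a guess will be quadratic in the number of correct blocks. A choice of $\eta$ then replaces the parabola by one of its chords. For almost every guess the best chord loses nothing, yet it is far less steep than the parabola is near a perfect guess. This lets the next round be played at half the scale. After enough rounds, the remaining dependence on the hidden word is too small to observe.

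### 3.1 Restriction to binomial policies

Fix $A\ge2$ and put $J=A-1$. The controls of (S) are $u\in\{0,1,2\}$, and

$$\tilde\pi(\cdot|\eta)=\mathrm{Binomial}(2,\eta),\qquad \eta\in\{0,1/J,\dots,1\}.$$

So (D) has $A$ controls. Define three affine functions of an integer $c\ge0$:

$$e_u(c)=Ju(2c-1)-2J^2u(u-1).$$

We have $\mathbb E[u]=2\eta$ and $\mathbb E[u(u-1)]=2\eta^2$. For $\eta=j/J$ this gives

$$\mathbb E[e_u(c)]=4jc-2j-4j^2=c(c-1)-(c-2j)(c-2j-1).$$

Therefore

$$\max_\eta\mathbb E[e_u(c)]=c(c-1)-G(c),\qquad G(c)\equiv\min_{0\le j\le J}(c-2j)(c-2j-1).\tag{5}$$

A product of two consecutive integers is nonnegative. Hence $0\le G(c)\le c(c-1)$, and $G(c)=0$ for all $c<2A$. The maximum over the three deterministic controls could match the parabola at six points at most. The maximum over the statistic matches it at $2A$ points.

### 3.2 Further restriction to rounds of guessing

Fix an integer $k\ge9$, and set

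$$n=16Ak,\qquad b=nk,\qquad T=2Ak.$$

A *word* is an element of $\{0,1\}^b$, divided into $n$ consecutive blocks of $k$ bits. For two words, let $a(y,y')$ be the fraction of bits on which they agree, and $c(y,y')$ the number of blocks on which they agree entirely. Given words $w,z$ and a control $u$, define

$$F_{w,z,u}(y)=\frac{a(w,y)\,e_u(c(z,y))}{n(n-1)}.$$

On $0\le c\le n$ we have $|e_u(c)|\le4Jn$, and the slope of $e_u$ lies in $[0,4J]$. Flipping one bit of $y$ changes $a$ by $1/b$ and $c$ by at most one. Since $n-1\ge16Jk$, words $y,y'$ that differ in one bit satisfy

$$|F_{w,z,u}(y)|\le\frac14,\qquad |F_{w,z,u}(y)-F_{w,z,u}(y')|\le\frac{4Jn/b+4J}{n(n-1)}\le\frac1{2b}.\tag{6}$$

For each hidden word $\omega$ we now define (S). Its transitions are deterministic and do not depend on $\omega$. Round $t\in\{0,\dots,T-1\}$ starts at a state $(t,w,\emptyset)$, where $w$ is a word and $\emptyset$ is the empty string. The initial state $x_1$ has $t=0$ and $w$ equal to the zero word. A round has four steps.

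1. At $(t,w,\sigma)$, where the string $\sigma$ has fewer than $b$ bits, the control appends a bit to $\sigma$. The bit is $0$ if $u=0$ and $1$ otherwise. The reward is zero.

2. At $(t,w,z)$, where $z$ is a complete word, control $u$ leads to $(t,w,z,u,\emptyset)$. Every control receives the *bonus*
$$2^{-t}\,\frac{a(w,\omega)\,G(c(z,\omega))}{n(n-1)}\in[0,2^{-t}].$$

3. At $(t,w,z,u,\sigma)$, where $\sigma$ has fewer than $b$ bits, the control appends a bit as in step 1. The reward is zero.

4. At $(t,w,z,u,y)$, where $y$ is a complete word, every control leads to $(t+1,y,\emptyset)$, with reward $2^{-t}(F_{w,z,u}(y)-\tfrac12)$.

At a final state $(T,w,\emptyset)$ the episode ends with a Bernoulli reward of mean $2^{-T}a(w,\omega)$. The horizon is $H_0=T(2b+2)+1\le65A^2k^3$.

The reward in step 4 is negative. Adding $2^{-t}$ to it puts all rewards in $[0,1]$. This shift raises the value of each state by a known amount, at most $2$, which is the same for all policies. We omit it except when bounding the features.

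Let (D) be obtained from (S) by (4). For a string $\sigma$, write $\hat\sigma$ for the word that begins with $\sigma$ and agrees with $\omega$ in the remaining positions. We claim that the optimal value function of (D) is

$$\begin{aligned}
V(t,w,\sigma)&=2^{-t}\,a(w,\omega)\,\frac{c(\hat\sigma,\omega)\,(c(\hat\sigma,\omega)-1)}{n(n-1)},\\
V(t,w,z,u,\sigma)&=2^{-t}\Big(F_{w,z,u}(\hat\sigma)-\tfrac12\big(1-a(\hat\sigma,\omega)\big)\Big).
\end{aligned}\tag{7}$$

Note that $V(t,w,\emptyset)=2^{-t}a(w,\omega)$ and $V(t,w,z,u,\emptyset)=2^{-t}F_{w,z,u}(\omega)$. We verify (1) at each kind of state.

In steps 1 and 3, appending the correct bit of $\omega$ leaves $\hat\sigma$, and hence $V$, unchanged. One of the controls $\eta=0$ and $\eta=1$ does this with probability one. A wrong bit cannot increase $V$. In step 1 this is because $c(\hat\sigma,\omega)$ does not increase, and $c(c-1)$ is nondecreasing on the nonnegative integers. In step 3 the second term of (7) falls by $1/(2b)$, while by (6) the first rises by at most $1/(2b)$.

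In step 2, put $c=c(z,\omega)$. By (5), the bonus plus the best expected next value is

$$\frac{2^{-t}a(w,\omega)}{n(n-1)}\Big(G(c)+\max_\eta\mathbb E[e_u(c)]\Big)=V(t,w,z).$$

In step 4, the reward plus the next value is

$$2^{-t}\big(F_{w,z,u}(y)-\tfrac12\big)+2^{-t-1}a(y,\omega)=V(t,w,z,u,y).$$

At a final state the mean reward equals $V$. This proves that $V=v^*$ in (D).

### 3.3 Linearity of the state values

We need features that do not depend on $\omega$. We build them from simple functions of $\omega$, which we call atoms.

The atoms of a bit position $i$ are $1$, $\omega_i$ and $1-\omega_i$. The atoms of a block $\beta$ are the indicators that this block of $\omega$ begins with a given string, and the indicators that it ends with a given string. The strings have length $0,\dots,k$. A block has fewer than $4\cdot2^k$ atoms, including the constant $1$, and exactly $2k+2$ of them equal one at any $\omega$.

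Let $\kappa=(i,\beta,\beta')$ range over the $I=bn(n-1)$ triples with $\beta\ne\beta'$. Let $\psi_\kappa(\omega)$ list all products of an atom of $i$, an atom of $\beta$ and an atom of $\beta'$. It has fewer than $48\cdot4^k$ entries, and its squared norm is $8(k+1)^2$. We claim that

$$V(x)=\frac1I\sum_\kappa\lambda_\kappa(x)^T\psi_\kappa(\omega),\qquad\|\lambda_\kappa(x)\|_1\le1,\tag{8}$$

with coefficients $\lambda_\kappa(x)$ independent of $\omega$.

For the first line of (7), let $a_i$ indicate that $w_i=\omega_i$, and let $c_\beta$ indicate that $\hat\sigma$ and $\omega$ agree on block $\beta$. Both are atoms, and $V$ is the average over $\kappa$ of $2^{-t}a_ic_\beta c_{\beta'}$.

For the second line, let $a_i$ indicate that $w_i=\hat\sigma_i$, let $a_i'$ indicate that $\hat\sigma_i\ne\omega_i$, and let $c_\beta$ indicate that $z$ and $\hat\sigma$ agree on block $\beta$. Each is an atom or is identically zero. Now $V$ is the average over $\kappa$ of

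$$2^{-t}\left(a_i\,\frac{2Jun\,c_\beta-Ju-2J^2u(u-1)}{n(n-1)}-\frac{a_i'}2\right).$$

The absolute values of the coefficients sum to at most $8J/(n-1)+\tfrac12\le1$. This proves (8).

Including the reward shift raises the bound on $\|\lambda_\kappa\|_1$ to $3$. Let $\phi(x)$ be the concatenation of the vectors $\lambda_\kappa(x)/(3\sqrt I)$, and $\theta$ the concatenation of the vectors $3\psi_\kappa(\omega)/\sqrt I$. Then $v^*(x)=\phi(x)^T\theta$, with $\|\phi(x)\|_2\le1$ and $\|\theta\|_2=3\sqrt8\,(k+1)\le10k$. The dimension is at most $48\,bn^24^k\le2^{18}A^3k^44^k$.

### 3.4 The cost of finding a bonus

Call a state $(t,w,z)$ in step 2 *exceptional* for $\omega$ if $c(z,\omega)\ge2A$. No other state has a nonzero bonus. For a fixed state and uniformly random $\omega$, the probability of being exceptional is at most

$$\binom n{2A}2^{-2Ak}\le\Big(\frac{en}{2A\,2^k}\Big)^{2A}\le\Big(\frac{22k}{2^k}\Big)^{2A}\equiv\alpha.\tag{9}$$

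Also $2^{-T}\le\alpha$.

Suppose that for every $\omega$, a planner has expected return at least $V(x_1)-\tfrac18$ and cost at most $\bar N$. It may work with the controls of either (S) or (D).

By (6), the reward in step 4 is at most $-2^{-t}/4$. These rewards and the mean final reward therefore sum to at most $-\tfrac12+\tfrac32 2^{-T}\le-\tfrac14$ on every trajectory. The bonuses sum to at most $2$. Since $V(x_1)\ge0$, the episode must visit an exceptional state with probability at least $1/16$.

Count both queries and actual moves as interactions, and put $L=\lfloor32\bar N\rfloor+H_0$. Let $E_\omega$ be the event that one of the first $L$ interactions occurs at a state exceptional for $\omega$. Markov's inequality gives $\mathbb P_\omega(E_\omega)\ge\frac1{16}-\frac1{32}=\frac1{32}$.

Now run the same planner in the reference MDP whose bonuses and final rewards are all zero. This MDP does not depend on $\omega$, and we denote its law by $\mathbb P_0$. The two runs can be coupled to agree until the planner either interacts at an exceptional state or observes a nonzero final reward. The latter has probability at most $2^{-T}$ per interaction. Hence

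$$\tfrac1{32}\le\mathbb P_\omega(E_\omega)\le\mathbb P_0(E_\omega)+L2^{-T}.$$

Averaging over $\omega$ and using (9) gives $\frac1{32}\le2L\alpha$. Thus $\bar N\ge2^{-11}\alpha^{-1}-H_0/32$.

### 3.5 Summary of lower bounds

Extra dimensions and stages can be filled with zeros, so we have proved the following.

**Theorem 1.** *Let $A\ge2$ and $k\ge9$ be integers. If $d\ge2^{18}A^3k^44^k$, $H\ge65A^2k^3$ and $B\ge10k$, then even with global access and known transitions,*

$$\mathcal C(A,d,H,B,\tfrac18)\ \ge\ 2^{-11}\Big(\frac{2^k}{22k}\Big)^{2A}-3A^2k^3.$$

We record four consequences of the theorem and its proof.

1. For fixed $A$, take the largest $k$ that $d$ allows. The bound is then of order $(d/\log^6d)^A$, with $H=O(\log^3d)$ and $B=O(\log d)$.

2. Take $k=9$, and duplicate controls if more are available than needed. For $B\ge90$ this gives $2^{\Omega(\min(A,\,d^{1/3},\,H^{1/2}))}$ once the minimum is large, which improves the exponent $d^{1/4}$ in (3).

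3. The bound also holds for deterministic transitions. In (D), let step 2 record $\eta$ in place of $u$, use $F_{w,z,\eta}=\mathbb E[F_{w,z,u}]$, and let every $\eta\ne0$ write the bit $1$. Bounds (6) and (8) are preserved by averaging, and the rest of the proof is unchanged.

4. The bound holds for deterministic transitions with linear $Q^*$ in place of linear $v^*$. In the MDP of item 3, pay the bonus on the move that enters step 2. Then $Q^*(x,\eta)$ equals $V$ at the successor state in steps 1–3, and equals $V(x)$ elsewhere, so it is linear. Section 3.4 applies with moves into exceptional states counted as exceptional.

## 4 General construction of a nearly optimal planner

We now consider an arbitrary MDP with $A$ controls. For a candidate parameter $\theta$, define the residuals

$$\Delta(x,u,\theta)=r(x,u)+\mathbb E_{x'\sim p(\cdot|x,u)}[\phi(x')^T\theta]-\phi(x)^T\theta.$$

If $\theta$ belongs to a linear deterministic policy, some residual vanishes at every state. TensorPlan looks for a state where a candidate violates this condition. It uses the fact that $\prod_u\Delta(x,u,\theta)$ lies in the space of polynomials in $\theta$ of degree at most $A$, whose dimension is $R=\binom{d+A}A$. Its analysis allows about $R$ such states and measures each to accuracy about $R^{-1/2}$, for a cost of at least $R^2$.

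We avoid paying for both many states and high accuracy. A state that refutes a random candidate must, on average, refute other candidates too. It may refute a few by a large margin or many by a small one. Choosing the accuracy at random handles both cases, and about $R$ queries remove a constant fraction of the candidates. Roughly $d$ such reductions suffice.

**Theorem 2.** *Let $B\ge1$ and $0<\delta\le1$. There is a planner with local access whose expected return is at least $v^\mu(x_1)-\delta$ for every linear deterministic policy $\mu$, and whose cost is at most*

$$d\binom{d+A}{A}\Big(\frac{24H^2}{\delta}\Big)^{2A}\,\mathrm{poly}(A,B,H,1/\delta,\log d).$$

*The degree of the last factor is an absolute constant.*

**Proof.** Set

$$\varepsilon_0=\frac\delta{12H},\qquad g=\frac{\varepsilon_0^A}{(2H)^{A-1}},\qquad \xi=\frac g{\sqrt{72R}},$$

and define the violation

$$\rho(x,\theta)=\max\Big\{\min_u|\Delta(x,u,\theta)|,\ \max_u|\Delta(x,u,\theta)|-H\Big\}.$$

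Changing every residual by at most $\varepsilon$ changes $\rho$ by at most $\varepsilon$. Let $\theta^*$ be the parameter of $\mu$. Its residuals lie in $[-H,H]$ and vanish at $u=\mu(x)$, so $\rho(x,\theta^*)=0$ everywhere. Call $x$ a *witness* against $\theta$ if $\min_u|\Delta(x,u,\theta)|\ge\varepsilon_0$.

*A rank inequality.* Let $(x,\theta)$ be a random pair in which $x$ is always a witness against $\theta$. Let $\theta'$ be independent of the pair and distributed as $\theta$. We show that

$$\mathbb E\big[\min(\rho(x,\theta')^2,1)\big]\ge\frac{g^2}{9R}=8\xi^2.\tag{10}$$

Draw $3R$ independent copies $(x_i,\theta_i)$ and form the matrix

$$M_{ij}=\frac{\prod_u\Delta(x_i,u,\theta_j)}{\prod_u\Delta(x_i,u,\theta_i)}.$$

It has unit diagonal and rank at most $R$. We claim that $\sum_{i\ne j}\min(M_{ij}^2,1)\ge R$.

Suppose not. Then fewer than $R$ entries exceed one in absolute value. Deleting one index for each leaves a principal submatrix $M'$ of order $m>2R$, with trace $m$ and $\|M'\|_F^2<m+R<3m/2$. Cauchy–Schwarz applied to the singular values gives $(\mathrm{tr}\,M')^2\le\mathrm{rank}(M')\,\|M'\|_F^2$. So the rank exceeds $2m/3>R$, a contradiction.

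If $\rho(x_i,\theta_j)<1$, all residuals of $\theta_j$ at $x_i$ are at most $2H$ in absolute value, and so $|M_{ij}|\le\rho(x_i,\theta_j)/g$. Since $g\le1$, in every case

$$g^2\min(M_{ij}^2,1)\le\min(\rho(x_i,\theta_j)^2,1).$$

Summing over the fewer than $9R^2$ pairs $i\ne j$ and taking expectations proves (10).

*The planner.* The parameters $\zeta$, $m_0$ and $N$ are fixed below. To *measure* a state at accuracy $\varepsilon$, query each control $\lceil5B^2\varepsilon^{-2}\ln(2A/\zeta)\rceil$ times. Form empirical versions $\hat\Delta$ and $\hat\rho$ as functions of $\theta$. For any $\theta$ of norm at most $B$ chosen beforehand, Hoeffding's inequality shows that all $A$ residuals are accurate to $\varepsilon$ with probability at least $1-\zeta$.

A *rollout* of $\theta$ starts at $x_1$. It measures each state it visits at accuracy $\varepsilon_0$, and takes the control minimizing $|\hat\Delta(x,u,\theta)|$. It *fails* at $x$ if this minimum exceeds $2\varepsilon_0$. When the measurement is accurate, a failure state is a witness, and at any other state the chosen control has $|\Delta|\le3\varepsilon_0$.

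Let $\Theta$ be a $\xi/8$-net inside the ball of radius $B$, with $|\Theta|\le(1+16B/\xi)^d$. Divide it into at most $\Lambda=\lceil16B/\delta\rceil+1$ *levels*, according to the interval of length $\delta/8$ that contains $\phi(x_1)^T\theta$. Repeat the following iteration at most $N$ times.

1. Draw $\theta$ uniformly from the surviving points of the highest nonempty level.
2. Simulate $m_0$ rollouts of $\theta$. If none fails, accept $\theta$ and stop. Otherwise let $x$ be the first failure state.
3. Draw $U$ uniformly from $[0,1]$ and put $\varepsilon=\max(\sqrt U,\xi)$. Measure $x$ at accuracy $\varepsilon/4$, and delete every $\theta'$ with $\hat\rho(x,\theta')>\varepsilon/2$.

The planner then follows the rollout rule of the accepted $\theta$ in the actual episode. If nothing was accepted, it acts arbitrarily. With $\nu=\delta/(12H)$, take

$$N_1=\Big\lceil\frac2{\xi^2}\ln\frac{\Lambda|\Theta|}\nu\Big\rceil,\quad N=\Lambda N_1,\quad m_0=\Big\lceil\frac{8B}\delta\ln\frac N\nu\Big\rceil,\quad\zeta=\frac\nu{BN(m_0H+1)}.$$

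*Progress.* Call an iteration *regular* if its step 2 returns a witness against $\theta$. Let $Z$ be the number of survivors in the current level. For the analysis, set $Z$ to zero and end the process at the first irregular iteration. We claim that, given the past, an iteration multiplies $Z$ by at most $1-\xi^2/2$ in expectation.

This is immediate if the iteration is regular with probability less than $1/2$. Otherwise apply (10) to $(x,\theta)$ conditioned on regularity. The conditional law of $\theta$ is at most twice the uniform law. So for an independent uniform survivor $\theta'$ of the level,

$$\mathbb E\big[\mathbf 1_{\rm regular}\min(\rho(x,\theta')^2,1)\big]\ge2\xi^2.$$

The point $\theta'$ is deleted if $\varepsilon\le\rho(x,\theta')$ and the measurement is accurate for $\theta'$. The first event has probability at least $\min(\rho(x,\theta')^2,1)-\xi^2$. Given $\varepsilon$, the second has probability at least $1/2$. The expected fraction deleted is therefore at least $\xi^2/2$, as claimed.

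After $N_1$ iterations in one level, $Z$ is nonzero with probability at most $|\Theta|e^{-N_1\xi^2/2}\le\nu/\Lambda$. So with probability at least $1-\nu$, within $N$ iterations either an iteration is irregular or all points are deleted.

*Correctness.* Let $\theta^\circ\in\Theta$ be within $\xi/8$ of $\theta^*$. Then $\rho(x,\theta^\circ)\le\xi/4$ everywhere, so an accurate measurement never deletes $\theta^\circ$. By union bounds, each of the following has probability at least $1-\nu$:

- All measurements in step 2 are accurate for the point being tried, and all those in step 3 are accurate for $\theta^\circ$.
- No point is accepted whose rollout fails with probability greater than $\delta/(8B)$.

Suppose that these two events and the progress event all occur. Then $\theta^\circ$ survives, and an irregular iteration must be an acceptance. So some $\theta$ is accepted, from a level at least as high as that of $\theta^\circ$. It satisfies $\phi(x_1)^T\theta\ge v^\mu(x_1)-\delta/4$.

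In the actual episode, let $\tau$ be the first stage with a failure or an inaccurate measurement, and let $\tau=H+1$ if there is none. Then $\mathbb P(\tau\le H)\le\delta/(8B)+H\zeta\le\delta/(4B)$. The event $h<\tau$ and the control $u_h$ are determined before the transition at stage $h$. Telescoping the residuals gives

$$\mathbb E\sum_{h<\tau}r(x_h,u_h)=\phi(x_1)^T\theta-\mathbb E[\phi(x_\tau)^T\theta]+\mathbb E\sum_{h<\tau}\Delta(x_h,u_h,\theta)\ \ge\ \phi(x_1)^T\theta-\frac\delta4-3H\varepsilon_0.$$

Later rewards are nonnegative, so the expected return is at least $v^\mu(x_1)-3\delta/4$. The excluded events lose at most $3\nu H=\delta/4$ more.

*Cost.* We have $\mathbb E[\varepsilon^{-2}]=1+\ln\xi^{-2}$. Hence each iteration, and the actual episode, uses $\mathrm{poly}(A,B,H,1/\delta,\log d)$ queries in expectation. Finally, $N=O(\Lambda\,d\,\xi^{-2}\log(B/\xi))$ and $\xi^{-2}\le72R\,(24H^2/\delta)^{2A}$. $\square$

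**Corollary 1.** *Fix $A\ge2$ and $0<\delta\le1/8$. Suppose that $H\ge65A^2(\log_2d)^3$ and $B\ge10\log_2d$, and that both are $d^{o(1)}$. Then, with either local or global access,*

$$d^{A-o(1)}\le\mathcal C(A,d,H,B,\delta)\le d^{A+1+o(1)}.$$

*If instead $A$ tends to infinity with $d$, however slowly, then $\mathcal C(A,d,d,d,\tfrac18)$ grows faster than every polynomial in $d$.*

The first statement combines the two theorems. For the second, duplicating controls shows that the lower bound $d^{A_0-o(1)}$ eventually applies for each fixed $A_0$.

### 4.1 Application to stochastic policies

Let $\tilde\pi(u|\eta)$ be a known family whose statistic takes $K$ values. The underlying control set can be arbitrary. An example is a Gaussian policy with fixed covariance and $K$ possible means.

Suppose that some policy $\tilde\pi(\cdot|\mu(x))$ is linear. By Section 2.1, $\mu$ is a linear deterministic policy in (D). A query to (D) is simulated by drawing $u$ and making one query to (S). Theorem 2 therefore competes with the stochastic policy, with $K$ in place of $A$.

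Conversely, in Section 3 the function $V$ is the state value of a binomial policy in (S), and Section 3.4 covers planners that use the controls of (S) directly. In the regime of Corollary 1, with three controls and deterministic transitions, competing with a linear deterministic policy thus takes at most $d^{4+o(1)}$ queries. Competing with a linear binomial policy whose statistic has $K$ values can take $d^{K-o(1)}$.

## 5 Discussion

We have shown that the exponent of $d$ in planning with linear state values is the number of controls, up to an additive one. This answers the question in [3] about intermediate numbers of controls, for linear $v^*$ and for linear $Q^*$ with deterministic transitions. In both settings polynomial planners were known for bounded $A$ [2, 3], and none exists for unbounded $A$.

The closest lower bounds are those in [3, 4]. Hiding a rare reward and shrinking values geometrically until a final Bernoulli reward is uninformative comes from [4]. Rounds of guesses on a hypercube, with values of low degree in the hidden word, come from [3]. There each control is associated with one bit, so the hardness is exponential in $A$ with a constant base. Here each value of the statistic accounts for two blocks of about $\frac12\log_2d$ bits, through the identity (5). This raises the base to nearly $d$. The conversion (4) is due to Todorov [1], who used it to compare policy gradients and did not study query complexity.

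Our planner takes the product of residuals, the rollouts and the optimistic ordering of candidates from TensorPlan [2]. The trace bound on rank is standard [5]. Its use with randomly drawn candidates resembles the analysis of Thompson sampling for linear bandits [6]. The truncation in (10) and the random measurement accuracy allow that argument to work with unknown transitions and large residuals.

We have not determined the exponent within $[A,A+1]$, or whether the exponents of $H$ and $1/\delta$ must also grow with $A$. The upper bound concerns queries only, since the planner enumerates an exponentially large net. Polynomial running time is impossible even for a constant number of controls unless NP = RP [7].
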